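# The Reach of Quantile Risk Minimization: Causal Recovery with Unrestricted Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical Quantile Risk Minimization (EQRM) trains a predictor on $m$ domains by minimizing a smoothed $\alpha$-quantile of its risks. Its guarantee of causal recovery as $\alpha\to1$ concerns linear predictors, yet it is run with neural networks. We keep the data linear and Gaussian, with domains given by noise interventions, and let the predictor be any function. The optimal EQRM objective then always lies below the causal risk, and we determine by how much. If one covariate varies, the limiting gap is of order $1/V$, where $V$ is the *sum* of the training variances, and the asymptotic constant is $\pi^2/4$. If $k$ covariates vary over i.i.d. domains, the gap of Gaussian EQRM is of exact order
$$m^{-1/k}+\frac1{\log\log\frac1{1-\alpha}}.$$
Finally, with infinitely many domains, the causal predictor is the only minimal invariant-risk predictor if and only if the response has at most two children.

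## 1 Introduction

Domain generalization asks for predictors that remain accurate under shifts larger than those seen in training. A common strategy is to make the training risks equal, in the hope that a predictor with constant risk has stopped using unstable features [1, 2, 3].

Eastwood et al. [1] give this strategy a probabilistic form. Their EQRM algorithm fits a smooth distribution to the training risks and minimizes its $\alpha$-quantile. The fitted tail extends past the worst training risk, so the objective extrapolates, and as $\alpha\to1$ it forces the risks to agree. They prove that this recovers the causal predictor under several types of intervention, provided that both the data and the *predictors* are linear. Their image and molecule experiments use neural networks.

In this work we ask: **how far does EQRM extrapolate when only the data are linear?** Equalizing $m$ risks imposes just $m-1$ constraints on a function, so one might expect no extrapolation at all. In fact EQRM extrapolates a finite distance, which grows with every domain added, even if all the domains are nearly identical. We compute this distance.

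**Contributions.**

- *A dual description.* For $\alpha$ near one, unrestricted EQRM learns the Bayes predictor of the signed mixture of training domains that has nonnegative covariate density and least Fisher information (§3).
- *Sharp results on causal recovery* (§4):
  - *Reach.* In the regression example of [1], worst-case training protects against the largest training variance. EQRM protects against a constant multiple of the sum, and no more (Thm. 4.1).
  - *Rates.* For i.i.d. domains we prove matching upper and lower bounds in $m$ and $\alpha$ jointly (Thm. 4.2).
  - *Identifiability.* The uniqueness theorem of [1] extends to all functions exactly when the response has at most two children (Thm. 4.3).

## 2 Background: EQRM under noise interventions

**Setup.** Consider an acyclic linear structural causal model (SCM) with $X\in\mathbb R^k$:
$$Y\leftarrow\beta^\top X+N,\qquad X\leftarrow BX+\gamma Y+\varepsilon .$$
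Here $N\sim\mathcal N(0,1)$ and $\varepsilon\sim\mathcal N(0,\operatorname{diag}s)$ are independent. A domain is a vector $s\in(0,\infty)^k$. The children of $Y$ correspond to the $r\ge1$ nonzero entries of $\gamma$. As in the causal analysis of [1], we use squared loss and exact risks within each domain.

By acyclicity, the map
$$X\mapsto W:=(\mathrm{Id}-B-\gamma\beta^\top)X=\gamma N+\varepsilon$$
is invertible. Every predictor can therefore be written as $\beta^\top X+u(W)$. The causal predictor is $u=0$, and its risk is $1$ in every domain.

Let $p_s$ be the density of $W\sim\mathcal N(0,\Sigma_s)$, where $\Sigma_s=\operatorname{diag}s+\gamma\gamma^\top$, and write $\partial=\gamma\cdot\nabla$. Since $\mathbb E[N\mid W]=-\partial\log p_s(W)$, the risk is
$$R_s(u)=\mathbb E(N-u(W))^2=1+\int\big(u^2p_s+2u\,\partial p_s\big).\tag{1}$$

One may add covariates that have fixed noise and are not children of $Y$. They multiply all the densities by a common factor, change no argument below, and do not count towards $k$. After rescaling, the example $X_1\to Y\to X_2$ of [1, §6.1] is thus the case $k=1$.

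**EQRM.** Fix $m\ge2$ training domains $s^1,\dots,s^m$, with densities $p_i$ and risks $R_i$. Let $\bar R$ and $\hat\sigma$ be the sample mean and standard deviation of the risks. Throughout, $0.9\le\alpha<1$ and $z=\Phi^{-1}(\alpha)$. We treat both versions of the objective $\rho_\alpha(u)$ in [1], and attach to each an effective penalty $t$.

- *Gaussian EQRM:* $\rho_\alpha=\bar R+z\hat\sigma$. Here $t:=z$.
- *Kernel EQRM:* $\rho_\alpha$ solves $\frac1m\sum_i\Phi((\rho_\alpha-R_i)/h)=\alpha$, with the default bandwidth $h=(\frac4{3m})^{1/5}\hat\sigma$, and $\rho_\alpha=\bar R$ if $\hat\sigma=0$. Here $t:=(\frac4{3m})^{1/5}z$.

**The gap.** Let $\bar p=\frac1m\sum_ip_i$. We study
$$\Delta_\alpha:=1-\inf_{u\in L^2(\bar p)}\rho_\alpha(u),$$
the margin by which EQRM prefers its own solution to the causal predictor. By continuity, any dense class gives the same gap, for example ReLU networks of unrestricted width.

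The gap also forces a distance from the causal predictor. We have $\rho_\alpha\ge\min_iR_i$ and $R_i(u)\ge1-2\|u\|_{L^2(p_i)}$. So any $u$ within $\Delta_\alpha/2$ of the optimal value has $\|u\|_{L^2(p_i)}\ge\Delta_\alpha/4$ for some $i$.

## 3 Extrapolated domains

Penalizing the spread of the risks amounts to taking a worst case over signed mixtures of domains [2]. An unrestricted predictor can drive the risk of such a mixture to $-\infty$ if its covariate density is negative anywhere. Only the remaining mixtures constrain it. Define
$$p_\lambda=\sum_i\lambda_ip_i,\qquad \mathcal A=\Big\{\lambda\in\mathbb R^m:\sum_i\lambda_i=1,\ p_\lambda\ge0\Big\},\qquad I(p)=\int\frac{(\partial p)^2}{p}.$$
We use the norm $\|\lambda\|:=\sqrt m\,\|\lambda\|_2$, which is at least $\|\lambda\|_1$.

**Proposition 3.1 (Dual form of unrestricted EQRM).** *For both objectives:*

*(i) If $\lambda\in\mathcal A$ and $\|\lambda\|\le t-2$, then $\rho_\alpha(u)\ge\sum_i\lambda_iR_i(u)$ for every $u$, and $\Delta_\alpha\le I(p_\lambda)$.*

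*(ii) There is $\lambda\in\mathcal A$ with $\|\lambda\|_1\le1+\sqrt2\,t$ and $I(p_\lambda)\le\Delta_\alpha$.*

*(iii) If the domains are distinct, then $\Delta_1:=\min_{\lambda\in\mathcal A}I(p_\lambda)$ is positive and attained at some $\lambda^*$. For all $\alpha$ close enough to one, $\Delta_\alpha=\Delta_1$, and every minimizing sequence converges in $L^2(p_{\lambda^*})$ to $u^*:=-\partial\log p_{\lambda^*}\ne0$.*

Thus, beyond a finite level, increasing $\alpha$ no longer changes the solution. The proof is in Appendix A.

## 4 Causal recovery with unrestricted predictors

### 4.1 Theory: Reach

Let $k=1$, rescale so that $\gamma=1$, and let $v=1+s$ be the variance of $W$. The Bayes risk of this domain is $1-1/v$. The bound $1-\Delta_\alpha$ that EQRM reports is therefore unattainable, by any predictor, once $v>1/\Delta_\alpha$. We call $1/\Delta_\alpha$ the *reach*.

**Theorem 4.1 (The reach is of the order of the total variance).** *For any distinct training variances $v_1,\dots,v_m$ with sum $V$,*
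$$\frac1{4V}\le\Delta_1\le\frac5V .$$
*Along any sequence of training sets with $\max_iv_i/V\to0$,*
$$\Delta_1=(1+o(1))\frac{\pi^2}{4V},\qquad 2\sqrt V\,u^*(2\sqrt V\,\xi)\to\pi\tan\frac{\pi\xi}2\quad\text{in }L^2_{\rm loc}(-1,1).$$

The proof is in Appendix B. The following table compares the reach of three methods, writing $\bar v$ and $\hat\sigma_v$ for the mean and standard deviation of the $v_i$.

| Method | Reach |
|---|---|
| Worst-case training | $\max_iv_i$ |
| Gaussian EQRM, linear predictors | $\bar v+z\hat\sigma_v$, unbounded as $\alpha\to1$ |
| EQRM, unrestricted predictors, $\alpha\to1$ | $(4/\pi^2+o(1))\sum_iv_i$ |

The first two rows follow from the Bayes risk above and from $R_i(bw)=1-2b+b^2v_i$. For the log-normal domains of [1], the strong law of large numbers shows that the last entry is almost surely asymptotic to $4m\,\mathbb E v/\pi^2$.

**Why a tangent appears.** For regular $u$, integration by parts turns (1) into $R_s(u)=1+\mathbb E[u^2-2u']$. The function $\sqrt\Delta\tan(\sqrt\Delta\,w/2)$ solves $u^2-2u'=-\Delta$. Were it not for its poles, it would have invariant risk $1-\Delta$. The theorem says that the training risks exclude such poles out to $|w|=2\sqrt V$ and no further.

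### 4.2 Theory: Rates

We now draw the domains independently from a meta-distribution $\mathbb Q$.

**Assumption (Q).** $\mathbb Q$ has a density on $[a,b]^k$, where $0<a<b$, that is bounded above and away from zero.

Constants $c,C>0$ depend only on $k$, $\gamma$ and $\mathbb Q$, and may change from line to line.

**Theorem 4.2 (Sharp rate in $m$ and $\alpha$).** *Assume (Q). With probability at least $1-C/m$, for both objectives and all $\alpha\in[0.9,1)$,*
$$c\Big(m^{-1/k}+\frac1{\log(2+t)}\Big)\le\Delta_\alpha\le C\Big(m^{-1/k}+\frac1{\log(2+t)}\Big).$$

The proof is in Appendix C.

**The role of $m$.** A gap of $\epsilon$ requires order $\epsilon^{-k}$ domains. Here $k$ counts every covariate whose noise varies, including those independent of $Y$. Irrelevant variation between domains therefore worsens the exponent.

**The role of $\alpha$.** For Gaussian EQRM, $\log(2+t)$ is of order $\log\log\frac1{1-\alpha}$. A gap of $\epsilon$ thus requires $1-\alpha$ to be doubly exponentially small in $1/\epsilon$. For kernel EQRM, the gap vanishes as $m\to\infty$ exactly when $m^{-2/5}\log\frac1{1-\alpha}\to\infty$.

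### 4.3 Theory: Identifiability

Following [1], a predictor has *invariant risk* if its risk is finite and $\mathbb Q$-almost surely constant. It is a *minimal invariant-risk predictor* if that constant is as small as possible. We identify functions that agree almost everywhere.

**Theorem 4.3 (Uniqueness holds for at most two children).** *Assume (Q), and allow all measurable predictors.*

*(i) The causal predictor is a minimal invariant-risk predictor.*

*(ii) If $r\le2$, it is the only one. Moreover, let $m\to\infty$ and choose $\alpha_m$ so that $t\to\infty$. Almost surely, every sequence with $\rho_{\alpha_m}(u_m)\le1+o(1)$ satisfies $\|u_m\|_{L^2(\bar p)}\to0$.*

*(iii) If $r\ge3$, there is a bounded $u^\dagger\ne0$ with $R_s(u^\dagger)=1$ for every $s\in(0,\infty)^k$.*

The proof is in Appendix D. Part (ii) is a consistency theorem for unrestricted EQRM, and it needs only interventions of bounded strength. In part (iii), $u^\dagger$ and the causal predictor have the same risk under every noise intervention. No criterion based on these risks can separate them.

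## 5 Related work

**Causal recovery from invariant risks.** For linear predictors, sufficient conditions are given in [2, Thm. 1] and [1, Thm. 4.4], following Peters et al. [4]. Wang et al. [3] obtain a nearly necessary and sufficient condition under additive interventions. For unrestricted predictors, [2, Thm. 2] proves recovery when risks agree under *all* interventions on the covariates. Theorem 4.3 determines when noise interventions from a bounded range suffice, and Theorem 4.2 treats finitely many of them.

**Nonlinear predictors.** The closest negative result is that of Rosenfeld et al. [5]. In a classification model, they construct a nearly optimal predictor that looks invariant on the training domains and behaves like the empirical risk minimizer far from them. Their construction also applies to risk-variance penalties. We determine the optimum itself, with matching bounds, and we know of no earlier result of this kind. Gu et al. [6] achieve nonparametric identification from as few as two domains by comparing conditional means over selected variables. Our lower bounds concern risk-based objectives and do not apply to their method.

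**Duality and Fisher information.** The use of Lyapunov's convexity theorem to close a duality gap follows Chamon et al. [7]. The link between Bayes risk and Fisher information is Brown's [8]. The $\cos^2$ density behind our tangent appears in Bickel's solution of the bounded normal mean problem [9]. There the interval is given, whereas here it emerges from the nonnegativity constraint. Nonnegative exponential sums are known as matrix-exponential densities, and squared polynomials are a standard way to build them. Battagliola and Peralta [10] study a different extremal problem for this class.

**Shrinkage.** The threshold in Theorem 4.3 has the same origin as Stein's phenomenon [11, 8]. Part (ii) adapts Blyth's admissibility argument [12], and part (iii) starts from the James–Stein function. Brown and Cohen [13] found that three observations sharing an unknown variance can uniformly improve an estimate of a common mean. Our problem requires exact equality of risks, with a separate unknown variance for each child.

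## 6 Discussion

**Extreme quantile levels.** The ColoredMNIST experiments of [1] use levels up to $\alpha=1-e^{-1000}$. In the setting of §4.1, Proposition 3.1(ii) and inequality (4) below bound the reach by $4\log(\sqrt2+2t)\max_iv_i$. At that level $t\le\sqrt{2000}$, so the reach is below $19\max_iv_i$, however many domains are available.

**Behaviour far from the data.** For $k=1$, we have $u^*(w)/w\to1/v_i$ as $|w|\to\infty$, where $v_i$ is the largest variance with $\lambda_i^*\neq0$. Far from the data, the EQRM solution therefore reverts to least squares on a single training domain, and its test risk is unbounded.

**Other objectives.** MM-REx [2] and NegDRO [3] maximize over a compact convex set of signed weights. Once that set contains $\lambda^*$, the proof of Proposition 3.1 gives them the same gap $\Delta_1$ and the same limit $u^*$.

## 7 Conclusion

With unrestricted predictors, EQRM extrapolates only as far as signed mixtures of its training domains keep a nonnegative covariate density. Under Gaussian noise interventions this yields a reach proportional to the total training variance, and a gap that closes polynomially in $m$ and logarithmically in the penalty. In the limit, invariant risk singles out the causal predictor exactly when the response has at most two children.

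## References

[1] C. Eastwood, A. Robey, S. Singh, J. von Kügelgen, H. Hassani, G. J. Pappas, B. Schölkopf. Probable domain generalization via quantile risk minimization. *NeurIPS*, 2022.

[2] D. Krueger et al. Out-of-distribution generalization via risk extrapolation (REx). *ICML*, 2021.

[3] Z. Wang, Y. Hu, P. Bühlmann, Z. Guo. Causal invariance learning via efficient nonconvex optimization. arXiv:2412.11850.

[4] J. Peters, P. Bühlmann, N. Meinshausen. Causal inference by using invariant prediction. *JRSS B*, 2016.

[5] E. Rosenfeld, P. Ravikumar, A. Risteski. The risks of invariant risk minimization. *ICLR*, 2021.

[6] Y. Gu, C. Fang, P. Bühlmann, J. Fan. Causality pursuit from heterogeneous environments via neural adversarial invariance learning. arXiv:2405.04715.

[7] L. Chamon, S. Paternain, M. Calvo-Fullana, A. Ribeiro. Constrained learning with non-convex losses. *IEEE Trans. Inf. Theory*, 2023.

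[8] L. D. Brown. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.*, 1971.

[9] P. J. Bickel. Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.*, 1981.

[10] M. L. Battagliola, O. Peralta. Least variable matrix-exponential distributions with real spectrum. arXiv:2608.29143.

[11] W. James, C. Stein. Estimation with quadratic loss. *Fourth Berkeley Symposium*, 1961.

[12] C. R. Blyth. On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.*, 1951.

[13] L. D. Brown, A. Cohen. Point and confidence estimation of a common mean and recovery of interblock information. *Ann. Statist.*, 1974.

[14] G. Szegő. *Orthogonal Polynomials*, 4th ed. AMS, 1975.

[15] B. Ya. Levin. *Distribution of Zeros of Entire Functions*. AMS, 1964.

[16] Yu. Brudnyi, M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.*, 1973.

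# Appendices

We also apply $I$ to nonnegative functions that are not normalized. It is positively homogeneous, and Cauchy–Schwarz gives $I(\mathbb E\,p_\omega)\le\mathbb E\,I(p_\omega)$ for a random function $p_\omega$. In particular, $I$ is subadditive and does not increase under convolution with a probability measure.

## A Duality

### A.1 Two elementary bounds

Both objectives satisfy
$$\bar R+(t-2)\hat\sigma\le\rho_\alpha\le\max_iR_i+t\hat\sigma.\tag{2}$$
Only the lower bound for kernel EQRM with $\hat\sigma>0$ needs an argument. By Cantelli's inequality, at least half of the $R_i$ are at least $\bar R-\hat\sigma$. Writing $\bar\Phi=1-\Phi$, we get
$$\bar\Phi\Big(\frac{\rho_\alpha-\bar R+\hat\sigma}h\Big)\le2\bar\Phi(z)\le\bar\Phi(z-1).$$
The last inequality holds at $z=1$, and hence for $z\ge1$ by log-concavity. Since $hz=t\hat\sigma$ and $h\le\hat\sigma$, (2) follows.

Next, choose $\kappa>0$ with $4\kappa\|\Sigma_{s^i}\|_{\rm op}\le1$ for all $i$. Under (Q) we take $\kappa$ to be a constant. For $\lambda\in\mathcal A$,
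$$\int e^{\kappa|w|^2}p_\lambda\le2^{k/2}\|\lambda\|_1.\tag{3}$$
Apply Cauchy–Schwarz to $\int(\gamma^\top w)\,\partial p_\lambda=-|\gamma|^2$, and Jensen's inequality to (3). This gives
$$I(p_\lambda)\ge\frac{|\gamma|^2}{\int|w|^2p_\lambda}\ge\frac{\kappa|\gamma|^2}{\log(2^{k/2}\|\lambda\|_1)}.\tag{4}$$

### A.2 Proof of Proposition 3.1

Write $R(u)$ for the vector of training risks, and let $\sum_i\lambda_i=1$. By (1),
$$\inf_u\lambda^\top R(u)=\begin{cases}1-I(p_\lambda),&\lambda\in\mathcal A,\\-\infty,&\text{otherwise.}\end{cases}\tag{5}$$
In the first case, $p_\lambda$ is analytic and so positive almost everywhere. We minimize pointwise and truncate the minimizer. In the second case, we take large multiples of the indicator of a ball on which $p_\lambda<0$.

**(i)** Cauchy–Schwarz gives $\lambda^\top R\le\bar R+\|\lambda\|\hat\sigma$. Now use (2) and (5).

**(ii)** The set of risk vectors $R(u)$ is convex. Indeed, for any $u_0,u_1$, the set function
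$$S\mapsto R(u_1\mathbf 1_S+u_0\mathbf 1_{S^c})-R(u_0)$$
is a finite atomless $\mathbb R^m$-valued measure. By Lyapunov's theorem, its range is convex.

Let $\Lambda$ be the sum of the probability simplex and the Euclidean ball of radius $t/\sqrt{m-1}$ in the zero-sum subspace. The right side of (2) equals $\max_{\lambda\in\Lambda}\lambda^\top R$, and $\|\lambda\|_1\le1+\sqrt2\,t$ on $\Lambda$. Since $\Lambda$ is compact and convex, the minimax theorem gives $\lambda\in\Lambda$ with $\inf_u\lambda^\top R(u)\ge1-\Delta_\alpha$. Now use (5).

**(iii)** Distinct centred Gaussian densities are linearly independent. Hence $\lambda\mapsto\|p_\lambda\|_{L^1}$ is a norm, and $\mathcal A$ is compact. By (5), $I(p_\lambda)$ is lower semicontinuous on $\mathcal A$, so its minimum is attained. The minimum is positive by (4).

Once $t\ge2+\|\lambda^*\|$, parts (i) and (ii) give $\Delta_\alpha=\Delta_1$. The convergence follows from
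$$\rho_\alpha(u)\ge\lambda^{*\top}R(u)=1-\Delta_1+\int(u-u^*)^2p_{\lambda^*}.\qquad\square$$

## B Reach

Let $\mathcal D$ be the class of random variables on $[0,\infty)$ whose density is a linear combination of the functions $e^{-y/v_i}$. Write $v_{\max}=\max_iv_i$. All limits in this appendix are taken as $v_{\max}/V\to0$.

### B.1 Nonnegative exponential sums

**Lemma B.1.** *Every $T\in\mathcal D$ has $\mathbb ET\le2V$. Uniformly over $\mathcal D$, the variable $\tau=T/(2V)$ satisfies $\mathbb Ee^{K\tau}\le e^{K+o(1)}$ for each fixed $K>0$, and $\mathbb E(\tau-1)_+\to0$.*

*Proof.* We use a classical maximum-principle argument for rational functions. The function $M(\zeta)=\mathbb Ee^{\zeta T}$ extends to $\sum_ia_i/(1-v_i\zeta)$ for some real $a_i$. The product $M(\zeta)\prod_i\frac{1-v_i\zeta}{1+v_i\zeta}$ has no pole in the closed right half-plane and vanishes at infinity. Its modulus is at most one on the imaginary axis. Therefore
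$$\mathbb Ee^{\zeta T}\le\prod_i\frac{1+v_i\zeta}{1-v_i\zeta},\qquad0<\zeta<1/v_{\max}.$$
Letting $\zeta\downarrow0$ gives the first claim, and taking $\zeta=K/(2V)$ gives the second. For the third, use $(\tau-1)_+\le e^{K(\tau-1)}/K$ with $K$ arbitrarily large. $\square$

**Lemma B.2.** *There are $T\in\mathcal D$ with $\mathbb ET=(2-o(1))V$.*

*Proof.* Fix $\delta\in(0,1)$. Group the variances into intervals $(v,(1+\delta)v]$, where $v=v_{\max}(1+\delta)^{-l}$ and $l\ge1$. Consider a group with $n$ members.

Let $x_j$ be the largest zero of the Laguerre polynomial $L_j$, with $j=\lceil n/2\rceil$. Since $x_j/(4j)\to1$ as $j\to\infty$ [14, §6.31], we have $x_j\ge(2-\delta)n$ for $n\ge n_0(\delta)$. By orthogonality, the density proportional to $(L_j(y)/(y-x_j))^2e^{-y}$ has mean $x_j$. Its polynomial factor has degree less than $n$. After scaling by $v$, its moment generating function is thus $P(\zeta)/(1-v\zeta)^n$ with $\deg P<n$.

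For each member $i$ of the group, add an independent nonnegative variable with moment generating function
$$\frac{1-v\zeta}{1-v_i\zeta}=\frac v{v_i}+\Big(1-\frac v{v_i}\Big)\frac1{1-v_i\zeta}.$$
The sum has moment generating function $P(\zeta)/\prod_i(1-v_i\zeta)$ and mean at least $\frac{2-\delta}{1+\delta}\sum_iv_i$, where $i$ ranges over the group.

Let $T$ be the sum of independent such variables over the groups with at least $n_0$ members. Partial fractions show that $T\in\mathcal D$. The omitted groups have total variance at most $n_0v_{\max}(1+\delta)/\delta=o(V)$. Finally, let $\delta\to0$ slowly. $\square$

### B.2 Proof of Theorem 4.1

**Lower bound.** For $\lambda\in\mathcal A$, write $p_\lambda(w)=F(w^2/2)$. Then $F$ is proportional to the density of some $T\in\mathcal D$. Under $p_\lambda$, the variable $W^2/2$ has density proportional to $y^{-1/2}F(y)$. Since $y^{-1/2}$ is decreasing,
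$$W^2/2\ \text{ is stochastically smaller than }\ T.\tag{6}$$
Lemma B.1 gives $\int w^2p_\lambda\le4V$, and (4) gives $\Delta_1\ge1/(4V)$.

**Upper bound.** Let $T\in\mathcal D$ have density $g$, and let $\varphi$ be a nonzero Lipschitz function that vanishes on $(-\infty,0]$. Then
$$\mathbb E\,\varphi(T-y)^2=\int_0^\infty\varphi(x)^2g(x+y)\,dx$$
is a linear combination of the $e^{-y/v_i}$. So $w\mapsto\mathbb E\,\varphi(T-w^2/2)^2$ is a positive multiple of some $p_\lambda$ with $\lambda\in\mathcal A$. By convexity of $I$,
$$\Delta_1\le\frac{4\,\mathbb E\int w^2\varphi'(T-w^2/2)^2\,dw}{\mathbb E\int\varphi(T-w^2/2)^2\,dw}.\tag{7}$$
Take $\varphi(x)=x_+$, and let $T$ be a sum of independent exponential variables with means $v_i$. The right side of (7) is
$$\frac{\frac83\,\mathbb E(2T)^{3/2}}{\frac{16}{15}\sqrt2\,\mathbb ET^{5/2}}=\frac{5\,\mathbb ET^{3/2}}{\mathbb ET^{5/2}}\le\frac5{\mathbb ET}=\frac5V .$$

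**The sharp upper bound.** Take $T$ from Lemma B.2. By Lemma B.1, $\tau=T/(2V)\to1$ in $L^1$, and $\mathbb Ee^\tau$ stays bounded.

Let $\varphi_0(x)=\cos(\frac\pi2\sqrt{1-x})$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. This function is Lipschitz. Using $\varphi(x)=\varphi_0(x/(2V))$ and $w=2\sqrt V\xi$ in (7),
$$V\Delta_1\le\frac{\mathbb E\int4\xi^2\varphi_0'(\tau-\xi^2)^2\,d\xi}{\mathbb E\int\varphi_0(\tau-\xi^2)^2\,d\xi}.$$
Both integrals are continuous at $\tau=1$ and are $O(1+\tau^{3/2})$, so we may pass to the limit. Since $\varphi_0(1-\xi^2)=\cos(\pi\xi/2)$ on $[-1,1]$, the ratio tends to $\pi^2/4$.

**The sharp lower bound and the limit.** Let $\psi\ge0$ be the square root of the density of $W/(2\sqrt V)$ under $p_{\lambda^*}$. Then $\int\psi^2=1$ and $\int\psi'^2=V\Delta_1\le\pi^2/4+o(1)$. Every subsequence therefore has a further subsequence along which $\psi$ converges, weakly in $H^1(\mathbb R)$ and locally uniformly, to some $\psi_\infty$.

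By (6) and Lemma B.1, the mass of $\psi^2$ outside $[-1-\delta,1+\delta]$ tends to zero for each $\delta>0$. So $\int\psi_\infty^2=1$, and $\psi_\infty$ vanishes outside $[-1,1]$. Wirtinger's inequality gives $\int\psi_\infty'^2\ge\pi^2/4$, with equality only for $\cos(\pi\xi/2)$.

Weak lower semicontinuity now forces $V\Delta_1\to\pi^2/4$, and $\psi$ converges to this cosine strongly in $H^1$. The claim about $u^*$ follows from $2\sqrt V\,u^*(2\sqrt V\xi)=-2\psi'(\xi)/\psi(\xi)$. $\square$

## C Rates

We use two classical inequalities.

**Minimum modulus** [15, Ch. I, Thm. 11]. Let $f$ be holomorphic on $|\zeta|\le2eR$, with $f(0)=1$ and $|f|\le A$, and let $0<\eta\le1$. Then $\log|f|\ge-(2+\log\frac{3e}{2\eta})\log A$ on $|\zeta|\le R$, outside discs whose radii sum to at most $4\eta R$.

**Remez inequality** [16]. Let $U\subset\mathbb R^k$ be a convex body, let $S\subset U$ have positive volume, and let $P$ be a polynomial of degree at most $J$. Then $\sup_U|P|\le(4k|U|/|S|)^J\sup_S|P|$.

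### C.1 Lower bound

We show that nonnegativity of $p_\lambda$ limits the size of $\lambda$. The main step is interpolation at random points with no logarithmic loss in the exponent.

**Lemma C.1.** *Let $x_1,\dots,x_M$ be i.i.d. uniform on $\mathbb R^k/\mathbb Z^k$, with $M\ge2$, and let $D=\lceil(4M)^{1/k}\rceil$. With probability at least $1-C/M$, there are trigonometric polynomials $P_i$, with frequencies in $\{0,\dots,D-1\}^k$, such that $P_i(x_j)=\mathbf 1\{i=j\}$ and the coefficients of each $P_i$ have absolute sum at most $e^{CD}$.*

*Proof.* Give the space of these polynomials the $L^2$ norm. Its dimension is $n=D^k\ge4M$. For a subspace $\mathcal V$ with orthonormal basis $(\phi_l)$, put
$$K_{\mathcal V}(x)=\sum_l|\phi_l(x)|^2=\max\{|P(x)|^2:P\in\mathcal V,\ \|P\|_2\le1\}.$$
Fix $i$, and let $\mathcal V$ consist of the polynomials that vanish at every $x_j$ with $j\ne i$. Then $K_{\mathcal V}+K_{\mathcal V^\perp}=n$ and $\int K_{\mathcal V^\perp}\le M$.

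*Step 1: $K_{\mathcal V}$ is large somewhere in every small cube.* Partition the torus into cubes of side $\ell=1/\lceil\log M\rceil$. For one such cube $U$, let $Z=\int_UK_{\mathcal V^\perp}$. Translation invariance gives $\mathbb EZ\le M\ell^k$.

Adding a point enlarges $\mathcal V^\perp$ by at most one dimension, and so adds a number in $[0,1]$ to $Z$. Replacing a point therefore changes $Z$ by at most one. By McDiarmid's inequality,
$$\Pr(Z>2M\ell^k)\le e^{-2M\ell^{2k}}.$$
Hence, with probability at least $1-CM^{-2}$, every cube contains a point $x'$ with $K_{\mathcal V}(x')\ge n-2M\ge n/2$.

*Step 2: $K_{\mathcal V}$ is rarely tiny.* Given such an $x'$, choose $P\in\mathcal V$ with $P(x')=1$ and $\|P\|_2^2\le2/n$. Its coefficients have absolute sum at most $\sqrt2$. For real unit vectors $\nu$ and complex $\zeta$, it follows that
$$|P(x'+\zeta\nu)|\le\sqrt2\,e^{2\pi\sqrt kD|\zeta|}.$$
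Apply the minimum modulus theorem with $R=\sqrt k\,\ell$ and $\eta=M^{-2}$. On each segment of length $R$ starting at $x'$, outside a set of length $8\eta R$,
$$\log|P|\ge-C(1+D\ell)\log M\ge-C'D.$$
Here we used $\ell\log M\le1$ and $\log M\le CD$. Since $K_{\mathcal V}\ge|P|^2$, integration in polar coordinates shows that $K_{\mathcal V}\ge e^{-2C'D}$ on all but a fraction $CM^{-2}$ of the cube.

The point $x_i$ is independent of $\mathcal V$. Thus $K_{\mathcal V}(x_i)\ge e^{-2C'D}$ with probability at least $1-CM^{-2}$. On this event there is a suitable $P_i$ with coefficient sum at most $\sqrt n\,e^{C'D}$. A union bound over $i$ finishes the proof. $\square$

**Proof of the lower bound in Theorem 4.2.** Let $A$ bound the density of $\mathbb Q$ relative to the uniform law on $[a,b]^k$. By rejection sampling, with probability at least $1-e^{-m/4}$ the training domains are among $M=\lceil2Am\rceil$ i.i.d. uniform points.

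Identify the box with a torus and apply Lemma C.1, for which $D\le Cm^{1/k}$. We obtain functions $P_i$ with $P_i(s^j)=\mathbf 1\{i=j\}$. Each is a combination of terms $\exp(\sqrt{-1}\,\omega\cdot s)$ with $\|\omega\|_1\le CD$, and has coefficient sum at most $e^{CD}$.

Each term has an unbiased estimator. If $\xi\in\mathbb C^k$ satisfies $\xi_j^2=2\sqrt{-1}\,\omega_j$, then
$$\int\exp\big(\xi^\top w-\tfrac12(\gamma^\top\xi)^2\big)\,p_s(w)\,dw=\exp(\sqrt{-1}\,\omega\cdot s).$$
Since $|\xi|^2\le CD$, summing these estimators gives functions $g_i$ with
$$\int g_ip_j=\mathbf 1\{i=j\},\qquad|g_i(w)|\le e^{CD+\kappa|w|^2/2}.$$
Let $\lambda\in\mathcal A$. Because $p_\lambda$ is a probability density, Cauchy–Schwarz and (3) give
$$|\lambda_i|=\Big|\int g_ip_\lambda\Big|\le e^{CD}\big(2^{k/2}\|\lambda\|_1\big)^{1/2}.$$
Summing over $i$ yields $\|\lambda\|_1\le\exp(Cm^{1/k})$ for every $\lambda\in\mathcal A$.

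Now take $\lambda$ from Proposition 3.1(ii), which also satisfies $\|\lambda\|_1\le1+\sqrt2\,t$. By (4),
$$\Delta_\alpha\ge\frac c{\min\{m^{1/k},\log(2+t)\}}.\qquad\square$$

### C.2 Upper bound

Let $q_i$ be the density of $\varepsilon$ in domain $i$, and let $q_\lambda=\sum_i\lambda_iq_i$. Then $p_\lambda$ is the convolution of $q_\lambda$ with the law of $\gamma N$.

Write $y_j=x_j^2/2$, $|y|_1=\sum_jy_j$ and $\theta^i_j=1/s^i_j$. Then $q_i(x)$ equals $e^{-\theta^i\cdot y}$ times a constant that is bounded above and below. Fix $\theta_0$ and $\delta_0\in(0,1]$ with $[\theta_0-2\delta_0,\theta_0+\delta_0]\subset[1/b,1/a]$.

For an integer $D\ge1$, say that $G$ has *order $D$* if, in multi-index notation,
$$G(x)=e^{-\theta_0|y|_1}\sum_{|\nu|\le D}g_\nu\frac{y^\nu}{\nu!},\qquad|g_\nu|\le e^D .$$

**Lemma C.2.** *With probability at least $1-Ce^{-cm}$, the following holds for every $D\le cm^{1/k}$ and every nonnegative $G$ of order $D$. There is $\lambda\in\mathbb R^m$ with*
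$$\|\lambda\|\le e^{CD},\qquad q_\lambda\ge G,\qquad I(p_\lambda)\le I(G)+C.$$

*Proof. Step 1: the sample controls polynomials.* Let $U=\theta_0\mathbf 1+[-\delta,\delta]^k$. Write a polynomial of degree at most $J$, where $J\ge1$, as
$$P(\theta)=\sum_\nu a_\nu\big((\theta-\theta_0\mathbf 1)/\delta\big)^\nu.$$
Expansion in products of Chebyshev polynomials gives $\sum|a_\nu|\le2^k(J+1)^k3^J\sup_U|P|$. By the Remez inequality, $|P|\ge(8k)^{-J}\sup_U|P|$ on at least half of $U$. So $|P|\ge C_0^{-J}\sum|a_\nu|$ on at least half of $U$, where $C_0\ge1$ depends only on $k$ and not on $\delta$. We now fix $\delta=\delta_0/(eC_0)$.

The superlevel sets of $|P|$ in $U$ form a class of VC dimension at most $CJ^k$. Those that fill half of $U$ have probability at least a constant. Suppose $J\le c'm^{1/k}$, with $c'$ small. By the VC uniform convergence theorem, with probability at least $1-Ce^{-cm}$, each such set contains at least $cm$ of the $\theta^i$. For all these $J$ and $P$, we then have
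$$\sum_\nu|a_\nu|\le C\,C_0^J\Big(\frac1m\sum_{\theta^i\in U}P(\theta^i)^2\Big)^{1/2}.\tag{8}$$

With the same probability, at least $cm$ of the $\theta^i$ lie in $[\theta_0-2\delta_0,\theta_0-\delta_0]^k$. Let $H$ be the average of $e^{-\theta^i\cdot y}$ over these domains. Then $H\ge e^{-(\theta_0-\delta_0)|y|_1}$.

*Step 2: approximating $G$.* For $J\ge D$, define the linear functional
$$\mathcal LP=\sum_{|\nu|\le D}g_\nu(-\delta)^{-|\nu|}a_\nu.$$
By (8) and the Hahn–Banach theorem, there are weights $\mu_i$, supported on the domains with $\theta^i\in U$, such that
$$\sum_i\mu_iP(\theta^i)=\mathcal LP\quad(\deg P\le J),\qquad\|\mu\|\le C(e/\delta)^DC_0^J.$$

Apply this to the degree-$J$ Taylor polynomial of $\theta\mapsto e^{-(\theta-\theta_0\mathbf 1)\cdot y}$ at $\theta_0\mathbf 1$. The functional $\mathcal L$ maps this polynomial to $e^{\theta_0|y|_1}G$. For $\theta\in U$, the Taylor remainder and its first partial derivatives in $y$ are bounded by
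$$\sum_{j\ge J}\frac{(\delta|y|_1)^j}{j!}\le(\delta/\delta_0)^Je^{\delta_0|y|_1}.$$
By the choice of $\delta$, we have $\|\mu\|_1(\delta/\delta_0)^J\le C(e/\delta)^De^{-J}$. This is at most one for $J=C_1D$, with $C_1$ a large integer constant. Such a $J$ is allowed in Step 1 when $D\le cm^{1/k}$. Hence
$$E_0:=\sum_i\mu_ie^{-\theta^i\cdot y}-G\qquad\text{satisfies}\qquad|E_0|\le H,\quad|\nabla_yE_0|\le CH.$$

*Step 3: restoring positivity.* Let $E=E_0+2H$. Then $G+E=q_\lambda$ for weights with $\|\lambda\|\le e^{CD}$. Since $E\ge H$ and $|\nabla_yE|\le CH$, we have $I(E)\le C\int|x|^2H\,dx\le C$. Therefore $I(p_\lambda)\le I(q_\lambda)\le I(G)+C$. $\square$

**Proof of the upper bound in Theorem 4.2.** Let $T$ have the gamma law with integer shape $n\ge1$ and rate $\theta_0$. Put $G(x)=\prod_jF(y_j)$, where
$$F(y)=\mathbb E(T-y)_+^2=\theta_0^{-2}e^{-\theta_0y}\sum_{l<n}(n-l)(n-l+1)\frac{(\theta_0y)^l}{l!}.$$
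Then $G$ has order at most $Cn$. The calculation following (7), applied to each factor, gives $I(G)\le(C/n)\int G$ and $\int G\ge cn$.

For $n\le cm^{1/k}$, apply Lemma C.2 and divide the weights by their sum, which is at least $\int G$. This gives $\lambda\in\mathcal A$ with $\|\lambda\|\le e^{Cn}$ and $I(p_\lambda)\le C/n$.

Take $n=\lfloor c\min\{m^{1/k},\log(2+t)\}\rfloor$, with $c$ small. If $n\ge1$, then $e^{Cn}\le t-2$, and Proposition 3.1(i) gives $\Delta_\alpha\le C/n$. If $n=0$, the trivial bound $\Delta_\alpha\le1$ suffices. $\square$

## D Identifiability

### D.1 Proof of Theorem 4.3(i)

If $u$ has invariant risk $R_0$, then almost surely $R_0=\rho_\alpha(u)\ge1-\Delta_\alpha$ for all $m$ and $\alpha$. Theorem 4.2 gives $R_0\ge1$. $\square$

### D.2 Proof of Theorem 4.3(ii)

By Borel–Cantelli, the event of Lemma C.2 almost surely holds for all large $m$. Fix a compact set $K\subset\mathbb R^k$ and numbers $\eta,A>0$.

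For $r\le2$, there are smooth, compactly supported radial functions on $\mathbb R^r$ that equal $2$ on a given ball and have arbitrarily small Dirichlet integral. They are obtained from a linear cutoff if $r=1$ and a logarithmic cutoff if $r=2$. Take such a function of the child coordinates, and multiply it by a fixed radial cutoff in the remaining coordinates. The derivative $\partial$ acts only on the first factor.

The Hermite expansion of this product, with weight $e^{-\theta_0|x|^2/4}$, converges uniformly and in $H^1$. It contains only terms that are even in every coordinate. A suitable partial sum $\psi$ therefore satisfies
$$\psi\ge1\ \text{ on }K+[-1,1]\gamma,\qquad\int(\partial\psi)^2\le\eta.$$
The function $G=A\psi^2$ has some finite order $D$ that does not depend on $m$.

For large $m$, Lemma C.2 gives weights $\lambda$ with $I(p_\lambda)\le4A\eta+C$. On $K$, they satisfy $p_\lambda\ge A\Pr(|N|\le1)\ge A/2$. Their norm is at most $e^{CD}$, and their sum lies between $\int G$ and $e^{CD}$. Since $t\to\infty$, Proposition 3.1(i) eventually applies to the normalized weights, and gives
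$$\int\big(u_m^2p_\lambda+2u_m\,\partial p_\lambda\big)\le o(1).$$
Using $|2u\,\partial p|\le\frac12u^2p+2(\partial p)^2/p$, we obtain $\int u_m^2p_\lambda\le4I(p_\lambda)+o(1)$. Hence
$$\limsup_m\int_Ku_m^2\le32\eta+8C/A.$$
As $\eta$ and $A$ are arbitrary, $u_m\to0$ in $L^2(K)$. Applied to a constant sequence, this proves uniqueness.

It remains to control the tails. By (2), $\bar R(u_m)\le1+o(1)$. Expanding the square and splitting at $K$,
$$\|u_m\|_{L^2(\bar p)}^2\le o(1)+2\|u_m\mathbf 1_K\|_{L^2(\bar p)}+2\delta_K\|u_m\|_{L^2(\bar p)},$$
where $\delta_K^2=\sup_{s\in[a,b]^k}\mathbb E_s[N^2\mathbf 1\{W\notin K\}]$. The middle term tends to zero because $\bar p\le C$. Thus $\limsup_m\|u_m\|_{L^2(\bar p)}\le2\delta_K$, which is arbitrarily small for large $K$. $\square$

### D.3 Proof of Theorem 4.3(iii)

We use only the child coordinates of $W$, rescaled so that $\gamma=\mathbf 1\in\mathbb R^r$.

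*Step 1: a function with mean zero in every domain.* Let
$$g(x)=2(r-2)\frac{\mathbf 1^\top x}{|x|^2},\qquad\chi:=g^2-2\partial g=4r(r-2)\frac{\sum_{j\ne l}x_jx_l}{|x|^4}.$$
Since $r\ge3$, both $g^2$ and the weak gradient of $g$ are locally integrable.

Let $Z\sim\mathcal N(0,(r+1)\mathrm{Id}-\mathbf 1\mathbf 1^\top)$ be independent of $W$. This covariance is positive definite, so the functions
$$\tilde g(w)=\mathbb E\,g(w+Z),\qquad\tilde\chi(w)=\mathbb E\,\chi(w+Z)$$
are smooth and bounded. In every domain, $W+Z$ is a centred Gaussian vector with *diagonal* covariance. Sign symmetry therefore gives
$$\int\tilde\chi\,p_s=0\quad\text{for all }s.\tag{9}$$
Moreover, $\tilde\chi\not\equiv0$, because Gaussian convolution is injective on tempered distributions. Jensen's inequality gives $\tilde g^2-2\partial\tilde g\le\tilde\chi$.

*Step 2: turning the inequality into an equality.* On each line $\tau\mapsto w_0+\tau\mathbf 1$, with $w_0\perp\mathbf 1$, consider the Riccati equation
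$$2u'=u^2-\tilde\chi.$$
Choose $L$ with $L\ge\|\tilde g\|_\infty$ and $L^2\ge\|\tilde\chi\|_\infty$. Then $\tilde g$ is a supersolution and the constant $-L$ is a subsolution.

By comparison, the solution $u_n$ with $u_n(-n)=-L$ exists on $[-n,\infty)$ and stays between $-L$ and $\tilde g$. Comparison also gives $u_{n+1}\ge u_n$ there. The limit $u^\dagger$ is bounded and measurable on $\mathbb R^r$. By dominated convergence, it solves the equation on every line. It is not zero almost everywhere, since $\tilde\chi\ne0$ on an open set.

Finally, integrate (1) by parts along these lines and use (9):
$$R_s(u^\dagger)=1+\int\big((u^\dagger)^2-2\partial u^\dagger\big)p_s=1+\int\tilde\chi\,p_s=1.\qquad\square$$

## E Limitations of our work

The results concern linear Gaussian SCMs, noise interventions, exact within-domain risks and global optimization. They do not describe the implicit bias of gradient training, and we report no experiments. The constants in Theorem 4.2 depend on $k$, $\gamma$ and $\mathbb Q$. For $r\ge3$, the predictor $u^\dagger$ shows that approximate EQRM minimizers need not converge to the causal predictor. We have not determined whether the exact solutions $u^*$ do so.
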